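# On the Number and the Typical Threshold Number of the Boolean Functions Computed by a Spiking Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

A spiking neuron with rectangular pulses of unit length, real weights and programmable delays computes more Boolean functions than a threshold gate. We ask how many more, and how far a typical one is from being a threshold function. We show that the number of these functions on $n$ variables is $2^{n^2}(\lambda+o(1))^n$, where $\lambda=1.1516\ldots$ is given in closed form by the tribonacci constant. This exceeds the number of threshold functions by a factor $n!\,(\lambda+o(1))^n$, whereas without negative weights the gain is at most $2^{O(n)}$. We further show that almost all functions computed by the neuron have threshold number $(\kappa+o(1))n$, for an explicit constant $\kappa=0.6499\ldots$.

## 1 Introduction

The response of a biological neuron depends on the strength of its inputs and on the times at which they arrive. The spiking neuron of type A, introduced by Maass [8], is a simple model of this dependence. Every input has a weight and a delay, and causes a rectangular pulse of unit length.

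Schmitt [12] measured the power of this neuron by the number of threshold gates needed to simulate it in a disjunction. He showed that $n-1$ gates always suffice and that one particular function requires $\lfloor n/2\rfloor$. Such an example leaves open whether delays matter for a few special functions or for most of them. The known estimates of cardinality do not decide this. They are consistent with almost every function of a spiking neuron being a threshold function.

We therefore ask what a *typical* function of a spiking neuron looks like, when every computable function is counted once. The answer requires counting these functions up to a subexponential factor. It turns out that almost all of them need about $0.65n$ gates, which is more than the function constructed in [12].

Section 2 contains definitions, earlier work and the results that we quote. Section 3 describes the effect of the delays, and Section 4 the weights of a typical threshold function. We count the functions in Section 5 and determine their typical threshold number in Section 6. Section 7 lists some remaining questions.

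## 2 Basic concepts and related work

We identify binary vectors with subsets $X$ of $[n]=\{1,\dots,n\}$ and write $w(X)=\sum_{i\in X}w_i$. A *threshold function* takes the value 1 exactly when $w(X)\ge\theta$. A *spiking neuron* has weights $w_i\in\mathbb R$, delays $d_i\ge0$, which may coincide, and a threshold $\theta$. Its *windows* are the sets $\{i: d_i\le t<d_i+1\}$ for $t\in\mathbb R$. It computes the function
$$f(X)=1\iff w(X\cap W)\ge\theta\ \text{ for some window } W.$$
If $\theta\le0$, this is the constant 1, which we ignore in upper bounds. The *threshold number* of $f$ is the least number of threshold functions whose disjunction is $f$. A function is *positive* if it is nondecreasing in every variable.

Let $S_n$ be the number of functions on $n$ variables computed by a spiking neuron, and let $T_n$ be the number of threshold functions. Zuev [15], using a theorem of Odlyzko [10], proved $\log_2T_n\sim n^2$. Kahn, Komlós and Szemerédi [7] obtained $T_n=2^{n^2+O(n)}/n!$. The formula $T_n\sim2\cdot2^{n^2}/n!$ is given by Irmatov [6] and by Xie [14]. For the spiking neuron, the best bounds we know of are
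$$T_n\le S_n\le2^{n^2+O(n\log n)},$$
the upper one being due to Maass and Schmitt [9]. Zuev and Lipkin [16] estimated the threshold number of almost all Boolean functions. Their result says nothing about a class as small as ours.

Our constants are defined from the real root $p=0.54368\ldots$ of $p+p^2+p^3=1$, which is the reciprocal of the tribonacci constant:
$$\rho=\ln(1+p),\qquad \lambda=\frac1{2\rho}=1.1516\ldots,\qquad \kappa=\frac{p(1+p)}{\rho\,(1+2p+3p^2)}=0.6499\ldots$$
Throughout, $n$ is large. Implied constants may depend on a fixed $\varepsilon$.

We use three standard estimates. First, $[n]$ has at most $n!/(\ln2)^n$ ordered partitions.

Second, by the bound on the number of chambers of a hyperplane arrangement, the threshold functions with $\theta>0$ have at most
$$\sum_{i\le n}\binom Ni\le\frac{(N+n)^n}{n!}\tag{1}$$
restrictions to a given family of $N$ sets. Hence $T_n=O(2^{n^2}/n!)$. Negating variables shows that there are at most $2^{-n}T_n+nT_{n-1}=O(2^{n^2-n}/n!)$ positive threshold functions.

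Third, for $v\in\mathbb R^n$ and a uniformly random set $I\subseteq[n]$ of size $s$,
$$\Pr\big[\,|v(I)-\tfrac sn v([n])|\ge t\,\big]\le2(n+1)\exp\big(-2t^2/\textstyle\sum_iv_i^2\big).\tag{2}$$
This follows from Hoeffding's inequality [5] for independent sampling with probability $s/n$, because such a sample has size $s$ with probability at least $1/(n+1)$.

We also need the following results on independent, uniformly random signs.

**Proposition 1** *There are constants $c,C>0$ such that the following hold.*

*(a) (Kahn et al. [7]) With probability $1-o(1)$, the span of at most $N-C$ random vectors in $\{\pm1\}^N$ contains no sign vectors other than these and their negatives.*

*(b) (Tikhomirov [13]) A random $N\times N$ sign matrix is singular with probability $2^{-N+o(N)}$.*

*(c) (Rudelson and Vershynin [11, Theorem 1.1]) For $k\le N$ and $t>0$, the least singular value of a random $N\times k$ sign matrix is at most $t(\sqrt N-\sqrt{k-1})$ with probability at most $(Ct)^{N-k+1}+e^{-cN}$.*

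*(d) ([11, Theorem 4.3], in codimension one) With probability at least $1-e^{-cN}$, every unit vector $v$ orthogonal to $N-1$ random vectors in $\{\pm1\}^N$ satisfies $\operatorname{dist}(tv,\mathbb Z^N)\ge c\min(t,\sqrt N)$ for $0<t<c\sqrt Ne^{cN}$.*

Finally, fix a linear functional $h$ on $\mathbb R^n$ that vanishes on no line formed by intersecting hyperplanes $z(X)=0$. Let $z_0\in\mathbb R^n$, and let $E$ be a family of sets with $z_0(X)=1$ whose characteristic vectors span $\mathbb R^n$. The hyperplanes $z(X)=1$, $X\in E$, divide the space into open cones with apex $z_0$. Call such a cone *rising* if $h$ attains its minimum over the closed cone at $z_0$. By the choice of $h$, it then does so only there.

**Proposition 2 (Greene and Zaslavsky [3]; Irmatov [6])** *The number of rising cones is*
$$\sum_{(X_1,\dots,X_n)}\ \prod_{j=1}^n\frac1{|E\cap\operatorname{span}(X_1,\dots,X_j)|},$$
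*where the sum is over the ordered bases of $\mathbb R^n$ contained in $E$.*

**Proof.** By [3], the number of rising cones is the absolute value $\mu(E)$ of the Möbius invariant of the lattice of flats of $E$. By Weisner's theorem, for each $X\in E$ it equals the sum of $\mu(F)$ over the flats $F$ of rank $n-1$ that miss $X$. Averaging over $X$ gives $\mu(E)=\sum_F\mu(F)\,|E\setminus F|/|E|$. Iteration yields the formula, which is a form of the flag formula in [6]. □

## 3 On the delays

We first show that few functions arise unless all pulses overlap at some moment. The relevant fact is that $3/(4\ln2)=1.082\ldots$ is smaller than $\lambda$.

**Lemma 3** *The neurons that do not have $[n]$ as a window compute at most $2^{n^2}\big(3/(4\ln2)+o(1)\big)^n$ functions.*

**Proof.** Sort the inputs by delay, so that windows are intervals. Let a largest window $W$ have size $n-k$. At most $2^{n-k}$ sets avoid the first $k$ inputs. Each of these $k$ inputs is the first element of at most $2^{n-k-1}$ sets that lie in a window. So at most $(k+2)2^{n-k-1}$ sets lie in a window.

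The windows are determined by the relative order of the numbers $d_i$ and $d_i+1$. To specify it, we give the ordered partition of the inputs by delay, the window $W$, and, for each $i\notin W$, the position of $d_i+1$ among the starting times and of $d_i$ among the ending times. By (1), the number of functions is at most
$$(\ln2)^{-n}\sum_{k=1}^{n-1}n(2n+1)^{2k}\big((k+2)2^{n-k-1}+n\big)^n .$$
A term with $k\le\sqrt n$ is at most $2^{n^2+o(n)}(3/4)^n$. The others are at most $2^{n^2-n^{3/2}+O(n\log n)}$. □

The same count limits a neuron without inhibition.

**Proposition 4** *A spiking neuron computes at most $2^{n^2+O(n)}/n!$ positive functions.*

**Proof.** A positive function cannot depend on an input of negative weight, so we may assume $w\ge0$. Then only the inclusion-maximal windows matter. These intervals have distinct left ends and distinct right ends. Hence there are at most $k+1$ of them if the largest has size $n-k$. Each input lies in a consecutive run of them, so they can be chosen in at most $(k+1)^{2n}$ ways. By (1), the number of functions is at most $\sum_{k=0}^{n-1}\big((k+1)^2(k+2)2^{n-k}\big)^n/n!$. □

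Now suppose that $[n]$ is a window. Group the inputs into *blocks* $B_1,\dots,B_m$ of equal delay, in increasing order. The windows are the *prefixes* $B_1\cup\dots\cup B_j$ and the *suffixes* $B_{j+1}\cup\dots\cup B_m$ for $0\le j\le m$. Every ordered partition arises in this way from delays in $[0,1)$.

After a small change of the parameters that preserves the function, no weight is zero. Write $w_i=\sigma_iu_i$ with $u_i>0$. Call $i$ *excitatory* if $\sigma_i=1$ and *inhibitory* if $\sigma_i=-1$.

If all inputs in $B_j\cup B_{j+1}$ have the same sign, merging the two blocks does not change the function. Indeed, each of the two lost windows has a neighbour that gives at least the same potential on every input vector. A *schedule* $\pi$ is a sign vector together with an ordered partition in which no such merger is possible.

Define $\tau$ by
$$\theta=\tfrac12\big(w([n])+\tau\big).\tag{3}$$
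Then $w(X)\ge\theta$ is equivalent to $u\cdot y\ge\tau$, where $y_i=\sigma_i$ for $i\in X$ and $y_i=-\sigma_i$ otherwise. So the computed function depends only on $\pi$ and on the positive threshold function $G$ that $(u,\tau)$ represents on $\{\pm1\}^n$. We denote it by $f_{\pi,G}$.

For $0<j<m$, the prefix ending with $B_j$ is a *peak* if $B_j$ contains an excitatory input and $B_{j+1}$ an inhibitory one. Symmetrically, the suffix starting with $B_{j+1}$ is a peak if $B_{j+1}$ contains an excitatory input and $B_j$ an inhibitory one. Let $K(\pi)$ be the number of peaks.

Any window other than a peak, $\emptyset$ or $[n]$ can drop a purely inhibitory block or gain a purely excitatory one. This never lowers its potential, and the process cannot cycle. Therefore
$$f_{\pi,G}\text{ has threshold number at most }K(\pi)+2.\tag{4}$$

**Lemma 5** *There are $\Theta(n!\rho^{-n})$ schedules. For each $\varepsilon>0$, all but a fraction $e^{-\Omega(n)}$ of them satisfy $|K(\pi)-\kappa n|\le\varepsilon n$ and $|\sum_i\sigma_i|\le\varepsilon n$.*

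**Proof.** We use exponential generating functions in $x$ (see [2]). With $a=e^x-1$, a block of one given sign is counted by $a$, and a mixed block by $a^2$. The formula for words with forbidden repetitions counts schedules by
$$\Big(1-a^2-\frac{2a}{1+a}\Big)^{-1}=\frac{1+a}{1-a-a^2-a^3}.$$
All nonconstant Taylor coefficients of $a+a^2+a^3$ are positive. So the only singularity in $|x|\le\rho$ is a simple pole at $\rho$, which proves the first claim.

Now give each peak a factor $s$ and each excitatory input a factor $t$, and put $b=e^{tx}-1$. The transfer matrix between excitatory, inhibitory and mixed blocks is
$$\begin{pmatrix}0&sa&sab\\ sb&0&sab\\ sb&sa&s^2ab\end{pmatrix}.$$
For positive arguments its Perron root is analytic and has positive derivative in $x$. It equals 1 at $x=\rho(s,t)$, an analytic function near $(1,1)$ with $\rho(1,1)=\rho$. The weighted series converges for $0<x<\rho(s,t)$. Hence the average weight of a schedule is at most $(\rho/\rho(s,t))^ne^{o(n)}$.

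Apply Markov's inequality with $s$ or $t$ slightly above or below 1. It shows that $K/n$ and the fraction of excitatory inputs are exponentially concentrated at the values of $-\partial_s\ln\rho(s,t)$ and $-\partial_t\ln\rho(s,t)$ at $(1,1)$. The second value is $1/2$ by the symmetry between the signs. For $t=1$, the equation for $\rho(s,1)$ is
$$(1-sa)(1-s^2a^2)-2s^2a^3=0.$$
At $s=1$ and $a=p$, the left side has derivative $-p(1+p)^2$ in $s$ and derivative $-(1+p)(1+2p+3p^2)$ in $x$. So the first value is $\kappa$. □

## 4 On the weights

We show that the weights of a typical threshold function have very closely spaced subset sums. This will allow us to build input vectors that barely reach the threshold in a chosen window.

Let $\|\cdot\|$ denote the distance to the nearest integer, and let $\gamma\in(0,1)$ be a small absolute constant. Call $(u,\tau)$ *regular* if $\sum u_i^2+\tau^2=n+1$ and
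$$\sum_{i=1}^n\|\xi u_i\|^2>\gamma n\qquad\text{for all }1\le\xi\le n^{11}.$$
Call an input *tiny* if $|u_i|\le n^{-4}$.

**Lemma 6** *Let $y_1,\dots,y_n$ be independent random points of $\{\pm1\}^n$, and fix $\varepsilon>0$.*

*(a) With probability $1-e^{-\Omega(n)}$, their affine hull is a hyperplane $u\cdot y=\tau$ with $(u,\tau)$ regular and with fewer than $\varepsilon n$ tiny inputs.*

*(b) With probability $1-o(1)$, in addition, no input is tiny, the hyperplane contains $2^{o(n)}$ points of the cube, and the affine hull of $y_1,\dots,y_j$ contains just $j$ of them for every $j\le n-C$.*

**Proof.** Multiplied by independent random signs, the vectors $(y_i,-1)$ are the rows of a random $n\times(n+1)$ sign matrix. It has full rank with probability $1-e^{-\Omega(n)}$ by Proposition 1(b). Its kernel is then spanned by $(u,\tau)$. Regularity follows from Proposition 1(d) with $t=\xi\sqrt{n+1}$, provided that $\gamma\le c^2/2$.

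If $k$ inputs are tiny, deleting their columns leaves a matrix with least singular value at most $\sqrt n\,kn^{-4}\le n^{-5/2}$. By Proposition 1(c), this has probability at most
$$\binom nk\big((2Cn^{-2})^k+e^{-cn}\big).$$
This is $o(1)$ for $k=1$. It is $e^{-\Omega(n)}$ for $k=\lceil\varepsilon n\rceil$ if $\varepsilon$ is small, as we may assume.

A further point on the hyperplane completes the matrix to a singular one. So by Proposition 1(b) the expected number of such points is $2^{o(n)}$, and Markov's inequality applies. The last assertion follows from Proposition 1(a). □

**Lemma 7** *For each $\varepsilon>0$, all but $e^{-\Omega(n)}2^{n^2-n}/n!$ positive threshold functions have a regular representation $(u,\tau)$ with $u>0$ and fewer than $\varepsilon n$ tiny inputs.*

**Proof.** The threshold functions vanishing at $\emptyset$ correspond to the chambers of the hyperplanes $z(X)=1$, $X\ne\emptyset$. The chambers on which $h$ is unbounded below all meet one level set of $h$. So there are at most $(2^n+n)^{n-1}/(n-1)!$ of them.

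Every other chamber has a lowest vertex $z_0$. Each term in Proposition 2 is at most $1/n!$. Hence the number of chambers with lowest vertex $z_0$ is at most $1/n!$ times the number of $n$-tuples of cube points spanning the hyperplane $z_0\cdot x=1$.

By Lemma 6(a), all but $e^{-\Omega(n)}2^{n^2}/n!$ chambers therefore have a vertex whose hyperplane, after normalization, is regular with fewer than $\varepsilon n$ tiny inputs. These conditions are open, so they also hold at a point inside the chamber. Complementation covers the threshold functions that do not vanish at $\emptyset$.

The set of functions without such a representation is invariant under negating variables. A positive function depending on all variables has $2^n$ distinct images under these negations, and its weights are positive. At most $nT_{n-1}$ functions do not depend on all variables. The bound follows. □

For the rest of this section, let $(u,\tau)$ be regular with $u>0$. Put $D=\gamma^{-1/2}$ and $\Xi=[1/(8D),n^{11}]$. An input is *light* if $u_i\le D$, and *medium* if $\gamma/20\le u_i\le D$.

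A set $I$ is *rich* if, for every $\xi\in\Xi$, at least $\gamma|I|/2$ of its light inputs satisfy $\|\xi u_i\|\ge\gamma/20$. Taking $\xi=1$ shows that a rich set has at least $\gamma|I|/2$ medium inputs.

**Lemma 8** *A random set of size $s$ is rich with probability at least $1-n^{14}\exp(-\gamma^2s^2/(2n))$.*

**Proof.** For $1\le\xi\le n^{11}$, regularity gives more than $3\gamma n$ inputs with $\|\xi u_i\|\ge1/(2D)$. At most $2\gamma n$ inputs are not light. For $\xi\in\Xi$ with $\xi<1$, apply this to $k\xi$, where $k=\lceil1/\xi\rceil\le9D$, and use $\|k\xi u_i\|\le k\|\xi u_i\|$.

Thus for every $\xi\in\Xi$ at least $\gamma n$ light inputs satisfy $\|\xi u_i\|\ge\gamma/18$. Apply (2) to their indicator vector, with $t=\gamma s/2$, at every point of a grid of spacing $1/n$ in $\Xi$. Between grid points, $\|\xi u_i\|$ changes by at most $D/n$ for light $i$. □

Put $\delta=n^{-5}$, $r=\lceil\ln^2n\rceil$ and $M=Dr$. We say that a set $J$ *fills* an interval if every closed subinterval of length $\delta$ contains $u(Y)$ for some $Y\subseteq J$. The next proof is a Fourier argument of the kind used in Littlewood–Offord theory.

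**Lemma 9** *Let $I$ be obtained from a rich set of size at least $n^{0.8}$ by deleting at most $\sqrt n$ inputs. Then $I$ fills $[M,u(I)-M]$, and some set of $O(r)$ light inputs of $I$ fills $[M,M+1]$.*

**Proof.** Choose a random set $J$ of $r$ light inputs of $I$. Apply Hoeffding's inequality for sampling without replacement [5] on the grid used above. It shows that, for some $J$, every $\xi\in\Xi$ has at least $\gamma r/4$ inputs in $J$ with $\|\xi u_i\|\ge\gamma/21$. Then
$$\varphi(\xi)=\prod_{i\in J}\cos(\pi\xi u_i)$$
satisfies $|\varphi|\le e^{-\Omega(r)}$ on $\Xi$.

Let $\Lambda(s)=\max(0,1-2|s|/\delta)$. Its Fourier transform $\hat\Lambda$ is nonnegative and has integral 1. It is at most $1/(\delta\xi^2)$, and at least $\delta/4$ for $|\xi|\le1$. For a random subset $Y\subseteq J$ and $|t|\le D$,
$$\mathbb E\,\Lambda\big(u(Y)-u(J)/2-t\big)=\int\hat\Lambda(\xi)\,\varphi(\xi)\cos(2\pi\xi t)\,d\xi .$$
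The integrand is nonnegative for $|\xi|\le1/(8D)$, and the range $|\xi|\le1/(8Dr)$ contributes $\Omega(\delta/r)$. In absolute value, the range $|\xi|\in\Xi$ contributes $e^{-\Omega(r)}$, and the range $|\xi|>n^{11}$ contributes $O(n^{-6})$. So the expectation is positive, and $J$ fills $[u(J)/2-D,\,u(J)/2+D]$.

If a set fills $[\alpha,\beta]$ and we add an input with $u_i\le\beta-\alpha-\delta$, the new set fills $[\alpha,\beta+u_i]$. Adding $O(r)$ medium inputs to $J$ proves the second claim. After all light inputs of $I$ are added, the interval has length $\Omega(n^{0.8})$. The remaining inputs have weight at most $\sqrt{n+1}$, so they can be added too. □

## 5 On the number of functions

Different pairs $(\pi,G)$ can give the same function. We now show that this reduces the count by only a subexponential factor.

**Theorem 10** *The number of Boolean functions computed by a spiking neuron with $n$ inputs satisfies*
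$$2^{n^2-o(n)}\lambda^n\le S_n\le O\big(2^{n^2}\lambda^n\big).$$

**Proof.** By Lemma 5 there are $O(n!\rho^{-n})\cdot O(2^{n^2-n}/n!)$ pairs $(\pi,G)$. Together with Lemma 3 this gives the upper bound.

For the lower bound, put $\ell=\lceil n^{0.9}\rceil$ and fix disjoint sets $L,Q,R$ of sizes $2\ell,\ell,2\ell$. Given a schedule $\pi$ of the other $n'=n-5\ell$ inputs, we consider neurons with the block sequence
$$L,\ Q,\ \pi,\ R,$$
where $L$ and $R$ are excitatory and $Q$ is inhibitory. Call such a neuron *readable* if, for every input $a$ of $\pi$, we have $u_a<\theta$ and each of $L$ and $R$ has a subset $Y$ with
$$\theta<u(Y)+u_a<\theta+\min_iu_i.\tag{5}$$
Readability is preserved by positive scaling and by small changes of the weights. Call $\pi$ *balanced* if the sum of the signs in each of its prefixes has absolute value at most $4\sqrt n$. The lower bound follows from three claims.

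*Claim 1. There are at least $n!\rho^{-n}2^{-o(n)}$ balanced schedules.*

Fix sizes $k_1,k_2,\ldots$ between $\lfloor\sqrt n\rfloor$ and $2\lfloor\sqrt n\rfloor$ that sum to $n'$. Distribute the inputs into pieces of these sizes. On each piece choose a schedule whose last block is a mixed pair. By Lemma 5 there are $\Omega(k_i!\rho^{-k_i})$ choices. At least half of them have a sign sum whose product with the sign sum of all preceding pieces is nonpositive. Concatenating such choices gives $n'!\rho^{-n'}2^{-O(\sqrt n)}$ distinct balanced schedules.

*Claim 2. Two readable neurons that compute the same function $f$ have the same schedule $\pi$.*

Let $a$ be an input of $\pi$ that is excitatory in the first neuron. Take $Y\subseteq R$ as in (5) for that neuron. Then $f(Y)=0$ and $f(Y\cup\{a\})=1$. So $a$ is excitatory in the second neuron too, and there the total weight of $Y\cup\{a\}$ reaches the threshold. By symmetry, the two neurons have the same signs.

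Let $b$ be an inhibitory input of $\pi$. Suppose that its block strictly precedes that of $a$ in the second neuron. Then some suffix contains $Y\cup\{a\}$ but not $b$, so $f(Y\cup\{a,b\})=1$.

Suppose that the block of $b$ did not strictly precede that of $a$ in the first neuron. Then every window of that neuron would contain $b$, miss $a$, or miss $R$. On $Y\cup\{a,b\}$ its potential would be at most $u(Y)+u_a-u_b$, $u(Y)$, or $u_a$, respectively. All three are below $\theta$, a contradiction.

We may exchange the two neurons in this argument, and we may use $L$ in place of $R$. So the neurons agree on whether $b$ comes before, with, or after $a$.

These comparisons determine a schedule. If two inputs of one sign lie in different blocks, then some input of the other sign lies in one of these blocks or between them. Its comparisons with the two inputs reveal their order.

*Claim 3. For each balanced $\pi$, the readable neurons compute at least $2^{n^2-n-o(n)}/n!$ functions.*

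Let $\mathcal B$ be the set of tuples $(y_1,\dots,y_n)$ that have all the properties in Lemma 6 and whose hyperplane can be written with $u>0$. Those properties are invariant under negating coordinates, so $|\mathcal B|\ge(1-o(1))2^{n^2-n}$.

Given a tuple in $\mathcal B$, put $w_j=\sigma_ju_j$, define $\theta$ by (3), and let $X_i=\{j:y_{ij}=\sigma_j\}$. For every set $W$,
$$2w(X_i\cap W)=w(W)+\sum_{j\in W}u_jy_{ij}.$$
In particular $w(X_i)=\theta$. The mean $\bar u=u([n])/n$ is at most 2, and it is bounded below by a positive constant because $[n]$ is rich.

The set $\mathcal B$ is invariant under permuting coordinates. Apply (2) and Lemma 8 to a random permutation. They show that a fraction $1-o(1)$ of $\mathcal B$ has the following properties.

- The sets $L$ and $R$ are rich.
- For every $i$ and every prefix $W$, we have $|\sum_{j\in W}u_jy_{ij}|\le2n^{0.6}$.
- If $V$ is the excitatory or the inhibitory part of a prefix, then $|u(V)-\bar u|V||\le n^{0.6}$.

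Consider such a tuple. Up to errors $O(n^{0.6})$, we have $u(L)=u(R)=2\ell\bar u$ and $\theta=\frac32\ell\bar u$. To the same accuracy, $w(X_i\cap W)$ equals $\ell\bar u$ for $W=L$, and $\frac12\ell\bar u$ for every other prefix $W\ne\emptyset,[n]$. Since no input is tiny, Lemma 9 shows that the neuron is readable.

Put $z=w/\theta$. The sets $X_1,\dots,X_n$ are affinely independent and lie on a hyperplane that misses the origin. Hence they form a basis contained in
$$E(z)=\{X: z(X)=1\text{ and }0<z(X\cap W)<1\text{ for all prefixes }W\ne\emptyset,[n]\}.$$
A member of $E(z)$ in the span of $X_1,\dots,X_j$ lies in their affine hull. So by Lemma 6(b), this basis contributes at least $2^{-o(n)}/n!$ to the sum in Proposition 2. Summing over the tuples, we obtain at least $2^{n^2-n-o(n)}/n!$ pairs $(z,\Gamma)$, where $\Gamma$ is a rising cone of $E(z)$.

For each pair, take a ray from $z$ into $\Gamma$. With threshold 1, all weight vectors on this ray that are sufficiently close to $z$, and different from it, give readable neurons computing one function $f$.

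We show that every weight vector $z'$ computing $f$, with the same windows and threshold 1, lies in the closure of $\Gamma$. Let $X\in E(z)$. On any union of consecutive blocks other than $[n]$, the $z$-weight of $X$ is a difference of two prefix weights and is less than 1. Hence $f(X\cap W)=0$ for every window $W\ne[n]$, and therefore $z'(X\cap W)<1$. It follows that $f(X)=1$ exactly when $z'(X)\ge1$. This also applies to the points of the ray, so $z'$ lies weakly on the same side of each hyperplane as $\Gamma$.

Now suppose that two pairs give the same $f$. Then each apex lies in the closure of the other cone. Both cones are rising, so the apexes coincide. An interior point of one cone lies in the closure of the other, so the cones coincide as well. This proves Claim 3 and the theorem. □

The factorial gain does not depend on exactly equal delays. There are $n'!$ balanced schedules consisting of singletons with alternating signs, and $L,Q,R$ can be split into singletons without changing the function. So Claims 2 and 3 give at least $2^{n^2-n-o(n)}$ functions computed with pairwise distinct delays.

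## 6 On the typical threshold number

We show that the bound (4) is almost always nearly attained. Say that two inputs $X,X'$ with $f(X)=f(X')=1$ *conflict* if the sum of their characteristic vectors is also the sum of two vectors on which $f$ vanishes. A threshold gate that accepts $X$ and $X'$ accepts one of those two vectors. So pairwise conflicting inputs need different gates in any disjunction for $f$. This classical argument underlies the criterion of Hammer, Ibaraki and Peled [4] that is used in [12].

**Theorem 11** *Let $\varepsilon>0$. Among the Boolean functions computed by a spiking neuron with $n$ inputs, all but a fraction $e^{-\Omega(n)}$ have threshold number between $(\kappa-\varepsilon)n$ and $(\kappa+\varepsilon)n$.*

**Proof.** We assume $\varepsilon<1/100$ and prove the statement with $8\varepsilon$ in place of $\varepsilon$. By Theorem 10 we may discard any $e^{-\Omega(n)}2^{n^2}\lambda^n$ functions. By Lemmas 3, 5 and 7, it suffices to consider $f=f_{\pi,G}$, where $G$ has a regular representation $(u,\tau)$ with $u>0$ and fewer than $\varepsilon n$ tiny inputs. Fix one such representation for each $G$. For each $G$ we may also discard a fraction $e^{-\Omega(n)}$ of the schedules.

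*Step 1: Typical schedules.* Put $\eta=\gamma^2\varepsilon/1000$. By Lemma 5 we may assume that $|K(\pi)-\kappa n|\le\varepsilon n$ and $|\sum\sigma_i|\le\eta n$. There are then $m\ge K(\pi)/2\ge0.3n$ blocks.

Call the first $\lceil\varepsilon n\rceil$ blocks the *head* and the last $\lceil\varepsilon n\rceil$ blocks the *tail*. Any two neighbouring blocks together contain an excitatory input. So the head and the tail each contain at least $\varepsilon n/3$ excitatory inputs.

Also cut the schedule into groups of $\lceil n^{0.3}\rceil$ consecutive blocks, ignoring a remainder. Call a group *short* if it has at most $n^{0.4}$ inputs. At most $n^{0.6}$ groups are not short, so the short groups together contain at least $n/4$ inputs.

Given the number of inputs of each sign in each block, a random schedule places the inputs by a uniformly random permutation. So by (2) and Lemma 8 we may assume the following.

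- The threshold satisfies $\theta\le3\eta n$.
- The excitatory inputs of the head form a rich set, and so do those of the tail. Each of these sets therefore has weight at least $\gamma^2\varepsilon n/120>8\eta n$.
- The union of the short groups is rich. Hence some short group $I$ contains $\Omega(n^{0.3})$ medium inputs.

*Step 2: Small thresholds give few functions.* Suppose that $0<\theta<n^{0.1}$, and let
$$Z=\{X:|w(X\cap I)|<\theta\}.$$
The Littlewood–Offord inequality of Erdős [1], applied to the medium inputs of $I$, gives $|Z|=O(n^{0.1-0.15})2^n=o(2^n)$. The family $Z$ is defined by two threshold functions of at most $n^{0.4}$ variables. So for a given ordered partition there are only $2^{O(n^{0.8})}$ possibilities for $Z$.

Suppose that $X$ reaches the threshold in the window $[n]$ and in no other. Then its weight on every prefix $W\ne\emptyset,[n]$ lies strictly between $0$ and $\theta$. Hence $X\in Z$.

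Fix one input in $B_1$ and one in $B_m$. Every window other than $[n]$ misses at least one of them, so at most $\frac342^n$ sets lie in such a window. Thus $f$ is determined by the ordered partition, by $Z$, and by the restriction of a threshold function to a known family of at most $(3/4+o(1))2^n$ sets. By (1), at most $2^{n^2}(3/(4\ln2)+o(1))^n$ functions arise in this way, over all $\pi$ and $G$. We discard them and assume $\theta\ge n^{0.1}$.

*Step 3: An input vector for each peak.* For each peak choose inputs $a$ and $b$ as in its definition: $a$ is excitatory and lies just inside the window, and $b$ is inhibitory and lies just outside. Call the peak *usable* if $a$ and $b$ are outside the head and the tail, neither is tiny, and $u_a\le n^{0.05}$.

An input is chosen for at most two peaks, and only $O(n^{0.9})$ weights exceed $n^{0.05}$. So the number of usable peaks is at least
$$K(\pi)-4\lceil\varepsilon n\rceil-2\varepsilon n-o(n)\ge(\kappa-8\varepsilon)n .$$

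Let $q=\lceil\log_2n\rceil$. By repeated use of Lemma 9, the excitatory inputs of the head contain disjoint sets $J_0,\dots,J_q$, each consisting of $O(r)$ light inputs and filling $[M,M+1]$. The set $H$ of the remaining excitatory inputs of the head fills $[M,4\eta n]$. Choose $V_i,U_i\subseteq J_i$ with
$$u(V_i)\in[M,M+\delta],\qquad u(U_i)\in[M+3\delta,M+4\delta].$$

Consider a usable prefix peak ending with $B_j$, with chosen inputs $a_j$ and $b_j$. Let $X_j$ consist of

- the inputs $a_j$ and $b_j$, and the set $V_0$;
- for $1\le i\le q$, the set $U_i$ if the $i$th binary digit of $j$ is 0, and the set $V_i$ otherwise;
- a subset of $H$, chosen so that the total excitatory weight of $X_j$ lies in $[\theta,\theta+\delta]$.

The last choice is possible because $n^{0.1}\le\theta\le3\eta n$, while the other excitatory inputs weigh at most $n^{0.05}+O(\log^3n)$. The peak contains all of $X_j$ except $b_j$, so $f(X_j)=1$.

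For usable suffix peaks we make the mirror-image construction in the tail. Let $V_0'$ be the counterpart of $V_0$.

*Step 4: Any two of these vectors conflict.* Take prefix peaks with indices $j<k$. In some binary digit $i$, the number $j$ has a 0 and $k$ has a 1. Exchange $U_i$ and $V_i$ between $X_j$ and $X_k$, and move $b_j$ from $X_j$ to $X_k$. This preserves the sum of the characteristic vectors.

The first new set has excitatory weight at most $\theta-\delta$, so $f$ vanishes on it. The second has excitatory weight at most $\theta+5\delta$, and we check every window on it.

- A window containing $b_j$ has potential at most $\theta+5\delta-n^{-4}<\theta$.
- A prefix without $b_j$ also misses $a_k$, so the same bound holds.
- A suffix without $b_j$ misses the head, so its potential is at most $u_{a_k}<\theta$.

Hence $X_j$ and $X_k$ conflict. Two suffix peaks are treated symmetrically.

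Finally, let $X$ belong to a prefix peak with chosen inputs $a,b$, and let $X'$ belong to a suffix peak. Exchange $V_0$ and $V_0'$. The set $(X\setminus V_0)\cup V_0'$ has excitatory weight at most $\theta+2\delta$.

- A window containing $b$ has potential at most $\theta+2\delta-n^{-4}$.
- A prefix without $b$ misses the tail, so its potential is at most $\theta+\delta-M$.
- A suffix without $b$ misses the head, so its potential is at most $u_a+M+\delta$.

All three bounds are below $\theta$. By symmetry, $f$ also vanishes on $(X'\setminus V_0')\cup V_0$, so $X$ and $X'$ conflict.

The threshold number of $f$ is therefore at least $(\kappa-8\varepsilon)n$. By (4), it is at most $(\kappa+\varepsilon)n+2$. □

## 7 Conclusions

For the spiking neuron with rectangular pulses of unit length we have shown that
$$\log_2S_n=n^2+(0.2036\ldots)\,n+o(n),$$
whereas $\log_2T_n=n^2-n\log_2n+O(n)$. The delays thus add $(1+o(1))\log_2n$ bits of capacity per input. By Proposition 4, they add only $O(1)$ bits per input in the absence of inhibition.

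A linear threshold number is also the rule for this neuron. Almost all of its functions have threshold number $(\kappa+o(1))n$, and nearly every peak of a typical schedule needs a gate of its own.

We have not determined the order of the term $o(n)$ in Theorem 10, nor the constants that replace $\lambda$ and $\kappa$ when delays must be distinct. It also remains to find the typical threshold order, that is, the degree that a sigma-pi unit needs for almost all functions of a spiking neuron.
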